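# Compression Is Asymptotically Free in Functionally Constrained Federated Optimization with Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training under a population-level constraint must cope with noisy constraint values, sampled clients and compressed messages. For nonsmooth convex problems with a fixed per-round budget, Upadhyay et al. (2026) bound the objective gap and constraint violation after $K$ rounds by $\widetilde{\mathcal O}(K^{-1/3}/\sqrt{q_cq_0})$, where $q_c$ and $q_0$ are the uplink and downlink contraction parameters. We give a method with the high-probability rate

$$\widetilde{\mathcal O}\big(K^{-1/2}+(q_cK)^{-3/4}+(q_0K)^{-3/4}\big).$$

The leading term does not depend on the compressors, the dimension or the number of clients. Up to logarithms, it matches the lower bound for uncompressed methods. The method accepts any deterministic contractive compressors and needs neither Slater's condition nor same-sample regularity. It uses shared randomness and a header of logarithmic length on each message. The proof converts all compression errors, including those delayed by client sampling, into white Gaussian noise that averaged dual averaging can absorb.

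## 1 Introduction

A federated model often has to meet a requirement, such as a fairness or risk bound, that concerns the whole client population. This leads to the problem

$$w^\star\in\operatorname*{argmin}_{w\in\mathcal X}\ F(w):=\frac1n\sum_{i=1}^nf_i(w)\quad\text{s.t.}\quad G(w):=\frac1n\sum_{i=1}^ng_i(w)\le0 .\tag{1}$$

We treat convex Lipschitz functions. Only $m$ random clients can update in a round, their batch sizes are fixed, and messages are compressed in both directions. A point $\bar w\in\mathcal X$ is an *$\epsilon$-solution* if $\max\{F(\bar w)-F(w^\star),G(\bar w)\}\le\epsilon$.

**What is known.** The closest work is Upadhyay et al. (2026), whose model we adopt. They track $G$ with a STORM estimator and obtain $\widetilde{\mathcal O}(K^{-1/3}/\sqrt{q_cq_0})$, with a further factor $\sqrt{n/m}$ in the constant. For exact oracles and full participation, Islamov et al. (2025) state the rate $\mathcal O(1/\sqrt{q_cq_0K})$ and ask whether its dependence on compression can be improved. In both bounds, compression multiplies the leading term.

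**The obstacle.** Error feedback controls the size of the compression error. For a nonsmooth loss, the next subgradient can align with that error, which then affects the rate at first order. Partial participation makes matters worse, because a client waits about $n/m$ rounds between opportunities to correct its error.

**Whitening the compression error.** We control the distribution of the error as well as its size. We turn each compressor into an additive Gaussian channel. The accumulated error is then a Gaussian process with known covariance, and adding an independent mask makes it white. After smoothing, the loss has a Hessian of trace $\mathcal O(d)$, while white noise has variance $\mathcal O(1/d)$ per coordinate. The dimension therefore cancels, and the noise matters only at second order.

**Contributions.** We settle three questions.

**Q1. Must compression or a low participation rate slow the leading term?** No. With all other parameters fixed and $\epsilon\to0$, our round count is within logarithmic factors of the optimum for uncompressed methods (Theorems 1 and 2(a)).

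**Q2. Must the two compression parameters multiply?** No. They enter additively at every accuracy, and the uplink cost is divided by the cohort size (Corollary 1).

**Q3. Can the uplink be free uniformly in the number of clients?** No. For a population of order $\epsilon^{-2}$, a cost of order $1/(mq_c\epsilon^2)$ is necessary, and our method attains it up to logarithms (Theorem 2(b)).

## 2 Problem Setup and Preliminaries

**Notation.** Norms are Euclidean, and $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$. We write $\mathsf N(\nu)$ for the Gaussian law $N(0,\nu^2I_d/d)$, whose mean squared norm is $\nu^2$.

**Sampling model and communication protocol.** Each round allows three things:

- The server broadcasts one output of its compressor $\mathcal Q_0$ to all clients.
- A fresh uniform cohort of $m$ clients is drawn. Each member may compute one subgradient with batch size $B$ at the common model and upload one output of its compressor $\mathcal Q_i$.
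- An independent uniform cohort of $m_{\rm val}$ clients is drawn. Each member may report the mean of $B_{\rm val}$ sampled constraint values.

This is the budget of Upadhyay et al. We add two resources: randomness shared by all parties, and a header of $\mathcal O(\ell+\log d)$ bits per message, where $\ell$ is the logarithm in (2). Objective values are never observed.

**Assumption 1 (Domain and functions).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and (1) has a solution. All $f_i,g_i$ are convex and $L$-Lipschitz on an open convex set containing $\mathcal X$.

**Assumption 2 (Oracle noise).** At every $w\in\mathcal X$, each error $X$ below is centered and satisfies $\mathbb E\exp(\|X\|^2/\sigma^2)\le2$ with the stated $\sigma$. A zero scale means $X=0$.

1. The error of a sampled subgradient of $f_i$ or $g_i$, relative to a fixed measurable selection, has $\sigma=\sigma_{\rm g}$.
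2. The error of a sampled value of $g_i$ has $\sigma=\sigma_{\rm val}$.
3. The mean of $g_i(w)$ over a uniform cohort of size $m_{\rm val}$, minus $G(w)$, has $\sigma=\sigma_{\rm pp}/\sqrt{m_{\rm val}}$.

**Assumption 3 (Compression).** The compressors are deterministic and measurable. Each satisfies $\|\mathcal Q(x)-x\|^2\le(1-q)\|x\|^2$, with $q=q_c\in(0,1]$ for clients and $q=q_0\in(0,1]$ for the server.

These are Assumptions 1–4 and 6 of Upadhyay et al. in the convex case. We do not use their Assumption 5 on same-sample differences.

We may assume that $\mathcal X$ is not a point. It then contains a ball of some radius $D/\kappa$ within its affine hull, where $\kappa\ge1$. We place the origin at the center of this ball and set $V=\operatorname{span}\mathcal X$. A Euclidean ball has $\kappa=2$.

Every point of $\mathcal X$ is an $LD$-solution, so fix $\epsilon\in(0,LD]$ and $\delta\in(0,1)$. Define

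$$M=L+\frac{\sigma_{\rm g}}{\sqrt{mB}},\quad H=L+\frac{\sigma_{\rm g}}{\sqrt B},\quad V_{\rm val}=\frac{\sigma_{\rm pp}^2}{m_{\rm val}}+\frac{\sigma_{\rm val}^2}{m_{\rm val}B_{\rm val}},\quad \ell=C_0\log\frac{2m(HD+\sigma_{\rm pp})}{q_cq_0\epsilon\delta}.\tag{2}$$

Here and below, $C_0,\dots,C_3$ are sufficiently large absolute constants.

**Gaussian links.** *Repeated compression* of $x$ starts from $b=0$ and iterates $b\leftarrow b+\mathcal Q(x-b)$. After $N$ calls, both ends know a vector $b$ with

$$\|x-b\|\le e^{-qN/2}\|x\|.\tag{3}$$

Our other communication primitive is the following.

**Lemma 1 (Gaussian link).** Let $\mathcal Q$ have parameter $q$. Suppose $\ell\ge3$, $N\ge1$, $R>0$ and

$$\nu\ge16Rq^{-1/2}e^{-q(N-1)/2}.\tag{4}$$

There is a scheme with at most $N$ calls to $\mathcal Q$, shared randomness and $\mathcal O(\ell+\log d)$ header bits that has the following property. For every input $x$ with $\|x\|\le R$, the output is within total variation $e^{-\ell}$ of $x+\mathsf N(\nu)$, and all receivers obtain the same output.

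We call this an *$N$-call link with radius $R$ and noise $\nu$*. On a larger input it may behave arbitrarily.

**Parameters.** Put $\chi=H^2/M^2\in[1,m]$, $\bar M=C_1\sqrt\ell M$ and $\bar H=C_1\sqrt\ell H$. The optimization parameters are

$$T=\Big\lceil \frac{C_2\ell^2M^2D^2}{\epsilon^2}\Big\rceil,\qquad \eta=\frac D{\bar M\sqrt T},\qquad \rho=\frac D{\sqrt{\min\{\kappa,T\}}},\qquad \Lambda=\frac T{\min\{\kappa,T\}}.$$

Note that $\rho=\eta\bar M\sqrt\Lambda$. Let $r=D/(\kappa\sqrt T)$ if $\kappa\le T$, and $r=0$ otherwise. Let $\mathcal Z=(1-\kappa r/D)\mathcal X$. By convexity, $x+ru\in\mathcal X$ whenever $x\in\mathcal Z$, $u\in V$ and $\|u\|\le1$. Smoothing vectors $u_t$ are drawn from shared randomness, with density $k(u)\propto(1-\|u\|)_+$ on $V$.

The communication parameters are

$$W_0=\lfloor\Lambda^{1/3}\rfloor,\quad W=\lfloor(n\Lambda/\chi)^{1/3}\rfloor,\quad \omega=\min\{\chi,n/W\},\quad J=\Big\lceil C_3\ell\Big(\frac1{q_0W_0}+\frac\omega{mq_c}\Big)\Big\rceil .$$

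Since $\chi\le n$, we have $W\ge W_0\ge1$. There are two modes.

- **Direct mode**, used if $\chi\le n/W$. Set $\nu=M$, $k_t=0$ and $\Sigma=0$.
- **Feedback mode**, used otherwise. Set $\nu=\rho/(4\eta W)$, $\nu'=\rho/(2\eta T)$ and $k_t=\max\{\lceil t/W\rceil-2,0\}$. Define the $T\times T$ matrices
$$P_{ts}=\mathbf 1\{k_tW<s<t\},\qquad P'_{tj}=\mathbf 1\{j\le k_t\},\qquad \Sigma=\eta^2\nu^2PP^\top+\eta^2\nu'^2P'P'^\top .$$

Each row and column of $P$ has at most $2W$ ones. Thus $\|P\|_{\rm op}\le2W$ and $\|P'\|_{\rm op}\le T$, which gives $\Sigma\preceq\frac12\rho^2I_T$. The *mask* $(c_1,\dots,c_T)$ is a shared centered Gaussian vector with covariance

$$\big(\tfrac34\rho^2I_T-\Sigma\big)\otimes I_d/d .\tag{5}$$

**Algorithm 1: Solve$(p)$, for $p\in[0,1]$.** Draw a fresh mask. For $t=1,\dots,T$, run three phases of $J$ rounds each.

1. **Broadcast.** The server forms
$$\hat y_t=-\eta\Big(\sum_{j\le k_t}\hat A_j+\sum_{k_tW<s<t}\hat v_s\Big).\tag{6}$$
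It sends $\hat y_t-b_t$ over $J$ independent one-call links with radius $R_0=7\sqrt\ell\rho/\sqrt{W_0}$ and noise $\sqrt J\rho/2$. Every party adds $b_t+c_t$ to the mean of the outputs to obtain $\tilde y_t$, and computes
$$z_t=\Pi_{\mathcal Z}(\tilde y_t),\qquad x_t=\frac1t\sum_{s\le t}z_s,\qquad w_t=x_t+ru_t .$$

2. **Switch and upload.** In each round, a shared coin selects the constraint with probability $p$ and the objective otherwise. Each sampled client computes a mini-batch subgradient $\hat h$ of its selected function at $w_t$. It sends $\hat h$ over a one-call link with radius $\bar H$ and noise $\nu\sqrt{Jm}$. The server sets $\hat v_t$ to the mean of the $Jm$ outputs.

3. **Correct.**
   - *Downlink.* Group the steps into blocks of length $W_0$. In a block that starts at step $\tau$, the server spends these rounds on repeated compression of $\hat y_\tau$. The result serves as $b_t$ throughout the next block. In the first block, $b_t=0$.
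   - *Uplink, in feedback mode only.* Group the steps into epochs of length $W$. Let $A_{i,j}$ be $(Jm)^{-1}$ times the sum of the vectors $\hat h$ that client $i$ computed in epoch $j$. During epoch $j+1$, client $i$ sends $A_{i,j}$ in the first $N=1+\lceil2\ell/q_c\rceil$ correction rounds in which it is sampled. It uses an $N$-call link with radius $W\bar H$ and noise $\nu'/\sqrt n$. The server sets $\hat A_j$ to the sum of the $n$ outputs, counting an unfinished link as zero.

Return $x_T$, which every party knows.

**Algorithm 2: Choosing the switching probability.** Put $\epsilon'=\epsilon/4$ and $\theta=3\epsilon'$. To *test* $p$, run Solve$(p)$ and compute an estimate $Z$ of $G$ at its output, as in Lemma 5.

1. Test $p=0$. If $Z\le\theta$, return its output.
2. Test $p=1$, and set $(p_-,p_+)=(0,1)$.
3. Repeat $S=\lceil\log_2(8LD/\epsilon)\rceil$ times: test the midpoint, and let it replace $p_-$ if $Z>\theta$ and $p_+$ otherwise.
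4. Let $x_\pm,Z_\pm$ be the stored results for $p_\pm$. Return $\bar w=\lambda x_-+(1-\lambda)x_+$, where $\lambda\in[0,1]$ solves $\lambda Z_-+(1-\lambda)Z_+=\theta$. If there is no such $\lambda$, return $x_+$.

## 3 Main Results

### 3.1 Upper Bounds

Define

$$K_\star=\frac{M^2D^2}{\epsilon^2}+\frac{\sigma_{\rm val}^2}{m_{\rm val}B_{\rm val}\epsilon^2},\qquad \phi_a(x)=\min\{x^2,\ a^{1/3}x^{4/3}\}.$$

**Theorem 1 (Round complexity).** Under Assumptions 1–3, Algorithm 2 queries only points of $\mathcal X$ and returns an $\epsilon$-solution with probability at least $1-\delta$. For an absolute constant $C$, it uses at most

$$C\ell^4\left[K_\star+\frac{\min\{n,\sigma_{\rm pp}^2/\epsilon^2\}}{m_{\rm val}}+\frac{\phi_\kappa(MD/\epsilon)}{q_0}+\frac{\phi_{\kappa n^2}(HD/\epsilon)}{mq_c}\right]\tag{7}$$

rounds. If Assumptions 1 and 2 hold on the $\epsilon/L$-neighborhood of $\mathcal X$ and queries there are allowed, the bound holds with $\kappa=1$ for every $\mathcal X$.

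With the other parameters fixed, every term in the bracket except $K_\star$ is $\mathcal O(\epsilon^{-4/3})$. Compression, the population size and participation noise therefore affect only lower-order terms. The corresponding count in Upadhyay et al. is $\widetilde{\mathcal O}(\epsilon^{-3}(q_cq_0)^{-3/2})$.

**Corollary 1 (Rate summary).** Given $K$ rounds, the method attains $\max\{F(\bar w)-F(w^\star),G(\bar w)\}$ at most the smaller of the following two bounds, with probability at least $1-\delta$:

$$\text{(i)}\quad\widetilde{\mathcal O}\left(\frac{MD+\sqrt{V_{\rm val}}}{\sqrt K}+\frac{\kappa^{1/4}MD}{(q_0K)^{3/4}}+\frac{\kappa^{1/4}n^{1/2}HD}{(mq_cK)^{3/4}}\right),$$

$$\text{(ii)}\quad\widetilde{\mathcal O}\left(\frac1{\sqrt K}\Big(\frac{MD}{\sqrt{q_0}}+\frac{HD}{\sqrt{mq_c}}+\sqrt{V_{\rm val}}\Big)\right).$$

Here $\widetilde{\mathcal O}$ hides only powers of $\log(2mm_{\rm val}K/(q_cq_0\delta))$.

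Bound (ii) involves neither $n$ nor $\kappa$. It replaces the product of the two compression costs by their sum.

### 3.2 Lower Bounds

**Theorem 2 (Lower bounds).** Consider a randomized $K$-round method in the model of Section 2. Suppose it returns an $\epsilon$-solution with probability at least $24/25$ on every instance in which $\mathcal X$ is a Euclidean ball. There is an absolute constant $c>0$ for which the following hold.

**(a)** If the method works in every dimension and $\epsilon\le cLD$, then $K\ge cK_\star$, even when communication is unrestricted.

**(b)** Fix $d$. If every upload has $b$ bits and $\epsilon\le LD/(30\sqrt n)$, then $K\ge nd/(140mb)$, even with exact oracles and an unrestricted downlink.

Part (a) collects standard bounds. It shows that the leading term of (7) is optimal for every fixed $n$ and $m$.

For part (b), take exact oracles, $n=\lfloor(LD/30\epsilon)^2\rfloor\ge1$ and $b\asymp q_cd$ with $q_cd\ge\ell$. The bound becomes $K=\Omega(L^2D^2/(mq_c\epsilon^2))$, which matches the uplink term in (7). The bit budgets also match. Direct mode with $\omega=\chi$ is valid for every $n$, and its uploads can be implemented with $\mathcal O(q_cd+\ell)$ bits (Appendix A.2).

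## 4 Conclusion

For convex functionally constrained problems, bidirectional compression and partial participation are compatible with the optimal uncompressed rate. Their cost moves into lower-order terms.

The result has limits. It needs shared randomness and short headers, and it concerns a new algorithm rather than the threshold rule of Upadhyay et al. It counts rounds and oracle calls, not local arithmetic, and the links are costly to compute. We do not show that the exponent $3/4$ in Corollary 1(i) is optimal, and we do not treat weakly convex objectives.

## Appendix A: Proofs

### A.1 Proof Preliminaries

The letter $C$ denotes an absolute constant that may change between occurrences. We fix $C_1,C_2,C_3$ in this order, independently of $C_0$, and fix $C_0$ last.

Let $\Gamma\ge2$ be the argument of the logarithm in (2), so that $e^\ell=\Gamma^{C_0}$. Call a quantity *polynomial* if it is at most $C\ell^C\Gamma^C$. For large $C_0$, we have $\ell\ge3$, and each of the finitely many polynomial quantities used below is at most $\delta e^\ell$.

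The quantities $T,J,m,1/q_c,1/q_0$ are polynomial. In feedback mode, $n<\chi W$ implies $n^2<\chi^2\Lambda\le m^2T$, so $n$ and $W$ are polynomial too. An event is *typical* if its failure probability is at most a polynomial times $e^{-\ell}$. An intersection of polynomially many typical events is typical.

We use four standard facts.

- **(F1)** Let $X_1,\dots,X_N$ be independent centered Euclidean vectors with $\mathbb E\exp(\|X_j\|^2/\sigma^2)\le2$. Then $\mathbb P(\|\sum_jX_j\|>C\sigma\sqrt{N\lambda})\le e^{-\lambda}$ for $\lambda\ge1$ (Juditsky and Nemirovski, 2008, Theorem 2.1).
- **(F2)** If $\xi\sim\mathsf N(\nu)$, then $\mathbb P(\|\xi\|>\nu(1+\sqrt{2\lambda}))\le e^{-\lambda}$. In particular, $\|\xi\|\le2\sqrt\ell\nu$ typically.
- **(F3)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(F4)** Let $X,X'$ be independent standard Gaussian vectors, and put $X_s=sX+\sqrt{1-s^2}X'$. For real Lipschitz functions $\alpha,\beta$,
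$$\operatorname{Cov}(\alpha(X),\beta(X))=\int_0^1\mathbb E\langle\nabla\alpha(X),\nabla\beta(X_s)\rangle\,ds$$
(see Bobkov, Götze and Houdré, 2001).

By Assumption 1, all subgradients at points of $\mathcal X$ have norm at most $L$.

### A.2 Gaussian Links

**Proof of Lemma 1.** Spend $N-1$ calls on repeated compression, and send the residual over a one-call link. By (3), this reduces the claim to $N=1$. We may therefore assume $\|x\|\le\nu\sqrt q/16$.

*Case 1: $qd\le256\ell$.* Let $\varrho$ be the density of $x+\mathsf N(\nu)$ with respect to $\mathsf N(\nu)$. Under the former law, $\log\varrho\sim N(\mu^2/2,\mu^2)$, where $\mu^2=d\|x\|^2/\nu^2\le\ell$. Hence $\varrho>e^{3\ell}$ has probability at most $e^{-3\ell}$ under that law.

The parties share $\lceil e^{4\ell}\rceil$ independent samples from $\mathsf N(\nu)$. The sender accepts each sample with probability $e^{-3\ell}\varrho\,\mathbf 1\{\varrho\le e^{3\ell}\}$. It sends the index of the first accepted sample, which takes $\mathcal O(\ell)$ bits.

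Each trial succeeds with probability at least $e^{-3\ell}/2$, so all trials fail with probability at most $\exp(-e^\ell/2)$. An accepted sample has the target law conditioned on $\varrho\le e^{3\ell}$. The total variation error is at most $e^{-3\ell}+\exp(-e^\ell/2)\le e^{-\ell}$.

*Case 2: $qd>256\ell$.* Rescale so that $\nu=\sqrt2$. Then $\|x\|\le\sqrt q/11$. Let $e=x/\|x\|$, or any unit vector if $x=0$. With a shared Haar orthogonal matrix $U$, the sender transmits $\mathcal Q(Ue)$. Both ends compute

$$y=U^\top\mathcal Q(Ue)/\|\mathcal Q(Ue)\|.$$

Contractivity implies $\mathcal Q(Ue)\ne0$ and $\langle y,e\rangle\ge\sqrt q$. Both ends also draw a shared uniform unit vector $y'\perp y$.

If $O$ is orthogonal and $Oe=e$, replacing $U$ by $UO^\top$ replaces $y$ by $Oy$. The joint law of $(y,y')$ is therefore invariant under all such $O$.

The sender privately draws $\xi\sim\mathsf N(1)$ and sets $\alpha=\|x+\xi\|$ and $\beta=\langle x+\xi,e\rangle$. Except with probability $2e^{-qd/32}+2e^{-d/4}\le4e^{-8\ell}$, we have $|\langle\xi,e\rangle|\le\sqrt q/4$ and $\frac12\le\|\xi\|\le2$. These inequalities imply

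$$0<\alpha\le3,\qquad|\beta|\le\sqrt q\,\alpha.\tag{8}$$

Suppose (8) holds. As $\varphi$ moves from $0$ to $\pi$, the quantity $\langle y\cos\varphi+y'\sin\varphi,e\rangle$ moves from at least $\sqrt q$ to at most $-\sqrt q$. Choose the smallest $\varphi$ at which it equals $\beta/\alpha$, and put

$$X=\alpha(y\cos\varphi+y'\sin\varphi).$$

The angle depends on $(y,y')$ only through their inner products with $e$. Thus, given $(\alpha,\beta)$, the law of $X$ is invariant under the maps $O$. It is consequently uniform on $\{X:\|X\|=\alpha,\ \langle X,e\rangle=\beta\}$. This is also the conditional law of $x+\xi$.

The header contains $\alpha$ and $\varphi$ to precision $e^{-2\ell}/\sqrt d$. Rounding moves $X$ by at most $4e^{-2\ell}/\sqrt d$. The receivers then add a fresh shared $\mathsf N(1)$ vector. Two translates of $\mathsf N(1)$ whose centers are $s$ apart are within total variation $s\sqrt d/2$. The total error is at most $4e^{-8\ell}+2e^{-2\ell}\le e^{-\ell}$. ∎

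Applying Case 1 with $\ell+qd$ in place of $\ell$ implements any one-call link with $\mathcal O(qd+\ell)$ bits in total, as claimed in Section 3.2.

### A.3 Dual Averaging Observed Through White Noise

Fix $p$ and put $h=(1-p)F+pG$. Extend the restriction of $h$ to $V$, from a relative neighborhood of $\mathcal X$, to a convex $L$-Lipschitz function on all of $V$. Define

$$h_r(x)=\mathbb E_{u\sim k}\,h(x+ru).$$

Then $h_r$ is convex and $L$-Lipschitz, and $h\le h_r\le h+Lr$. Its derivatives are taken within $V$. For $r=0$, $\nabla h_r$ denotes the selected subgradient projected onto $V$.

In both cases, for $x\in\mathcal Z$, the projection onto $V$ of the mean selected subgradient at $x+ru$ equals $\nabla h_r(x)$. For $r>0$, this follows from almost-everywhere differentiability.

**Lemma 2 (Correlation with white noise).** Fix $y\in\mathbb R^d$, $x\in\mathcal Z$ and $t\ge1$. Let $z=\Pi_{\mathcal Z}(y+\zeta)$ with $\zeta\sim\mathsf N(\rho)$. Then

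$$\mathbb E\big\langle\nabla h_r\big((1-\tfrac1t)x+\tfrac1tz\big),\,z-\mathbb Ez\big\rangle\le\begin{cases}2L\rho^2/(tr),&r>0,\\ L\rho,&r=0.\end{cases}$$

**Proof.** Nonexpansiveness gives $\mathbb E\|z-\mathbb Ez\|^2\le\mathbb E\|z-\Pi_{\mathcal Z}(y)\|^2\le\rho^2$. This settles the case $r=0$.

Let $r>0$. Differentiating the kernel gives

$$\nabla^2h_r(x')=-\frac1r\int_V\nabla h(x'+ru)\nabla k(u)^\top du .$$

This is continuous in $x'$, as the convolution of a bounded function with an integrable one. It is positive semidefinite by convexity. Direct integration gives $\int\|\nabla k\|=\dim V+1\le2d$, so $\operatorname{tr}\nabla^2h_r\le2dL/r$.

View $z$ as a function of the standard Gaussian $X=\sqrt d\,\zeta/\rho$. Its Jacobian $Dz$ has operator norm at most $\rho/\sqrt d$ almost everywhere. Apply (F4) to each coordinate and sum. The expectation in the lemma equals

$$\frac1t\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2h_r\;Dz(X)\,Dz(X_s)^\top\big]ds\ \le\ \frac1t\cdot\frac{2dL}r\cdot\frac{\rho^2}d ,$$

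where the Hessian is evaluated at $(1-\frac1t)x+\frac1tz(X)$. We used $\operatorname{tr}(AA')\le\operatorname{tr}(A)\|A'\|_{\rm op}$ for $A\succeq0$. ∎

The *reference process* starts at $y_1=0$. At step $t$ it draws fresh $\zeta_t\sim\mathsf N(\rho)$ and $u_t\sim k$, and sets

$$z_t=\Pi_{\mathcal Z}(y_t+\zeta_t),\qquad x_t=\frac1t\sum_{s\le t}z_s,\qquad w_t=x_t+ru_t,\qquad y_{t+1}=y_t-\eta v_t.\tag{9}$$

Here $v_t$ is the exact mean of the $Jm$ vectors $\hat h$ that phase 2 would compute at $w_t$. In direct mode, $v_t$ also includes a fresh $\mathsf N(M)$ vector.

**Lemma 3 (Reference process).** Typically, all $\|v_t\|\le\bar M$, all $\|\hat h\|\le\bar H$, and $h(x_T)\le h(w^\star)+\epsilon'$.

**Proof.** Condition on the past, the query point, the cohorts and the coins. Facts (F1) and (F2) give

$$\mathbb P\big(\|v_t\|>CM\sqrt\lambda\big)\le2e^{-\lambda},\qquad\mathbb P\big(\|\hat h\|>CH\sqrt\lambda\big)\le e^{-\lambda}\qquad(\lambda\ge1).\tag{10}$$

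The two norm bounds follow when $C_1$ is large.

Let $\mathcal F_{t-1}$ be the history of (9) before step $t$. Put

$$\bar z_t=\mathbb E[z_t\mid\mathcal F_{t-1}],\qquad \gamma_t=\nabla h_r(x_t),\qquad z^\circ=(1-\kappa r/D)w^\star\in\mathcal Z .$$

*Averaging.* We have $z_t-z^\circ=(t-1)(x_t-x_{t-1})+(x_t-z^\circ)$. Convexity gives

$$\langle\gamma_t,z_t-z^\circ\rangle\ge(t-1)\big(h_r(x_t)-h_r(x_{t-1})\big)+h_r(x_t)-h_r(z^\circ).$$

The right-hand side telescopes, so

$$T\big(h_r(x_T)-h_r(z^\circ)\big)\le\sum_t\langle\gamma_t,z_t-z^\circ\rangle.\tag{11}$$

*Regret.* Define $\Psi(y)=\max_{z\in\mathcal Z}\{\langle y,z\rangle-\frac12\|z\|^2\}$ and $\Psi_\rho(y)=\mathbb E\Psi(y+\zeta)$, with $\zeta\sim\mathsf N(\rho)$. Since $\nabla\Psi=\Pi_{\mathcal Z}$, the function $\Psi_\rho$ is 1-smooth and $\nabla\Psi_\rho(y_t)=\bar z_t$. Hence

$$\Psi_\rho(y_{t+1})\le\Psi_\rho(y_t)-\eta\langle v_t,\bar z_t\rangle+\tfrac12\eta^2\|v_t\|^2 .$$

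We have $\Psi_\rho(0)\le\rho^2/2$. Jensen's inequality gives $\Psi_\rho(y_{T+1})\ge\langle y_{T+1},z^\circ\rangle-D^2/2$. Summing and using the norm bounds, we obtain

$$\sum_t\langle v_t,\bar z_t-z^\circ\rangle\le\frac{\rho^2+D^2}{2\eta}+\frac{\eta T\bar M^2}2\le\frac32\bar MD\sqrt T.\tag{12}$$

*The difference between the two sums.* Let

$$Y_t=\langle\gamma_t,z_t-z^\circ\rangle-\langle v_t,\bar z_t-z^\circ\rangle .$$

The projection of $\mathbb E[v_t\mid\mathcal F_{t-1},\zeta_t]$ onto $V$ is $\gamma_t$. The vector $\bar z_t-z^\circ$ lies in $V$ and is $\mathcal F_{t-1}$-measurable. Therefore

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mathbb E[\langle\gamma_t,z_t-\bar z_t\rangle\mid\mathcal F_{t-1}].$$

By Lemma 2 and the choices of $\rho$ and $r$, these conditional means sum to at most $2LD\sqrt T(1+\log T)$.

Moreover, $|Y_t|\le D(L+\|v_t\|)$. By (10), the centered $Y_t$ are conditionally sub-Gaussian with scale $CMD$. Azuma's inequality shows that their sum is typically at most $CMD\sqrt{T\ell}$.

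Finally, $h(x_T)\le h_r(x_T)$ and $h_r(z^\circ)\le h(w^\star)+(1+\kappa)Lr\le h(w^\star)+2LD/\sqrt T$. Combining these bounds with (11), (12) and $\log T\le\ell$ gives

$$h(x_T)-h(w^\star)\le C\ell MD/\sqrt T .$$

This is at most $\epsilon'$ when $C_2$ is large. ∎

### A.4 Simulating the Reference Process

**Lemma 4 (Coupling).** Algorithm 1 can be coupled with the reference process so that their outputs typically coincide.

**Proof.** Define an *ideal run* of Algorithm 1 as follows. Every link returns its input plus independent Gaussian noise of the prescribed size, whatever the norm of the input. Every correction $\hat A_j$ arrives by the end of epoch $j+1$, whatever the cohorts are. All link noises can be drawn in advance, independently of the data, cohorts, coins, smoothing vectors and mask.

*Step 1: The ideal run is the reference process.* In direct mode, put $v_t=\hat v_t$ and $y_t=\hat y_t$, and set $e_t=0$.

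In feedback mode, let $v_t$ be the exact mean of the vectors $\hat h$ in step $t$, and put $y_t=-\eta\sum_{s<t}v_s$. Then

$$\hat v_t=v_t+\xi_t,\qquad\hat A_j=\sum_{t\in\text{epoch }j}v_t+\xi'_j ,$$

with independent $\xi_t\sim\mathsf N(\nu)$ and $\xi'_j\sim\mathsf N(\nu')$. By (6),

$$e_t:=\hat y_t-y_t=-\eta\sum_sP_{ts}\xi_s-\eta\sum_jP'_{tj}\xi'_j .\tag{13}$$

In both modes, $(e_t)_{t\le T}$ is centered Gaussian with covariance $\Sigma\otimes I_d/d$.

The reference $b_t$ cancels in phase 1, so

$$\tilde y_t=y_t+\zeta_t,\qquad\zeta_t:=e_t+e'_t+c_t ,$$

where the $e'_t\sim\mathsf N(\rho/2)$ are independent downlink noises. By (5), the Gaussian vector $(\zeta_t)_{t\le T}$ has covariance $\rho^2I_T\otimes I_d/d$. Thus the $\zeta_t$ are i.i.d. $\mathsf N(\rho)$.

They are also independent of the data, cohorts, coins and smoothing vectors, and in direct mode of the uplink noise. The trajectory is the function of these variables given by (9). It therefore has exactly the law of the reference process.

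*Step 2: Every link satisfies (4).* For the broadcast links, (4) reads $J\ge224^2\ell/(q_0W_0)$.

For the uploads in phase 2, it reads $\nu^2Jm\ge256\bar H^2/q_c$. In direct mode this is $J\ge256C_1^2\ell\chi/(mq_c)$. In feedback mode, $\nu=\bar M\sqrt\Lambda/(4W)$, so the condition is

$$J\ge\frac{4096\,\chi W^2}{\Lambda mq_c},\qquad\text{and}\qquad\frac{\chi W^2}\Lambda\le\frac nW=\omega .$$

All these conditions hold when $C_3$ is large.

For the uplink corrections, it suffices that $16W\bar Hq_c^{-1/2}e^{-\ell}\le\nu'/\sqrt n$. This says $32WT\sqrt{\chi n/(q_c\Lambda)}\le e^\ell$, and the left-hand side is polynomial.

*Step 3: Typically, the ideal inputs respect the radii and the corrections have enough time.* Lemma 3 gives $\|\hat h\|\le\bar H$, and hence $\|A_{i,j}\|\le W\bar H$.

In feedback mode, the number of correction rounds of an epoch in which a given client is sampled is binomial. Its mean is $JWm/n\ge C_3\ell/q_c\ge8N$. By (F3), typically every client has at least $N$ such rounds in every complete epoch.

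It remains to check the downlink. Equation (13) gives

$$\mathbb E\|e_t\|^2\le2W\eta^2\nu^2+(T/W)\eta^2\nu'^2\le\rho^2/W .$$

By (F2) and $W\ge W_0$, typically $\|e_t\|\le2\sqrt\ell\rho/\sqrt{W_0}$ for all $t$.

Fix $t$, and let $\tau$ be the first step of the preceding block, with $\tau=1$ in the first block. Then $0\le t-\tau<2W_0$. Since $W_0^3\le\Lambda$,

$$\|y_t-y_\tau\|\le2W_0\eta\bar M=2W_0\rho/\sqrt\Lambda\le2\rho/\sqrt{W_0}.$$

In the first block, $b_t=\hat y_1=0$. In later blocks, (3) and $q_0JW_0\ge2\ell$ give

$$\|\hat y_\tau-b_t\|\le e^{-\ell}\|\hat y_\tau\|\le e^{-\ell}\rho(T+2\sqrt\ell)\le\rho/\sqrt{W_0}.$$

The triangle inequality now yields $\|\hat y_t-b_t\|\le(3+4\sqrt\ell)\rho/\sqrt{W_0}\le R_0$.

*Step 4: Coupling the two runs.* Give the actual and ideal runs the same data, cohorts, coins, smoothing vectors and mask. Each link has fresh internal randomness, and the algorithm uses only its final output. Suppose the runs agree so far and the next input respects its radius. By Lemma 1, the two outputs can be coupled to agree except with probability $e^{-\ell}$.

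The runs can thus separate only if one of polynomially many link couplings fails, or if the event of Step 3 fails in the ideal run. Hence they typically agree. ∎

### A.5 Proofs of Theorem 1 and the Rate Summary

**Lemma 5 (Constraint evaluation).** For a point $x\in\mathcal X$ known to the clients, the server can typically obtain $Z$ with $|Z-G(x)|\le\epsilon'$ within

$$C\ell\Big(1+\frac{\sigma_{\rm val}^2}{m_{\rm val}B_{\rm val}\epsilon^2}+\frac{\min\{n,\sigma_{\rm pp}^2/\epsilon^2\}}{m_{\rm val}}\Big)$$

rounds.

**Proof.** Suppose $\sigma_{\rm pp}^2/\epsilon^2\le n$. Average all reports from $1+\lfloor C\ell V_{\rm val}/\epsilon^2\rfloor$ rounds. Apply (F1) to the participation errors, and then to the data errors conditionally on the cohorts. The total error is typically at most $\epsilon'$.

Otherwise $n<\sigma_{\rm pp}^2/\epsilon^2$, so $n$ is polynomial. Put $N_1=1+\lfloor C\ell\sigma_{\rm val}^2/(nB_{\rm val}\epsilon^2)\rfloor$. By (F3), typically every client reports at least $N_1$ times within $\lceil8(N_1+\ell)n/m_{\rm val}\rceil$ rounds. Average the first $N_1$ reports of every client. This estimate has no participation error, and (F1) bounds its data error by $\epsilon'$. ∎

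**Proof of Theorem 1.** There are at most $S+2\le\ell$ tests, each with fresh randomness. Write $\Delta=F-F(w^\star)$. By Lemmas 3–5 and $G(w^\star)\le0$, with probability at least $1-\delta$ every test satisfies

$$(1-p)\Delta(x)+pG(x)\le\epsilon',\qquad|Z-G(x)|\le\epsilon'.\tag{14}$$

We work on this event.

*Accuracy.* If the algorithm stops at $p=0$, then $\Delta(x)\le\epsilon'$ and $G(x)\le\theta+\epsilon'=\epsilon$.

Otherwise, note that the test at $p=1$ has $Z\le2\epsilon'<\theta$. Bisection therefore maintains $Z_->\theta\ge Z_+$, and $\lambda$ exists. Since $G(x_-)>0$, Lipschitz continuity gives $G(x_+)\ge-LD$. Also $\Delta(x_+)\le LD$. With $p=p_-$, (14) yields

$$(1-p)\Delta(x_+)+pG(x_+)\le\epsilon'+(p_+-p_-)\big(\Delta(x_+)-G(x_+)\big)\le\epsilon'+2LD\,2^{-S}\le2\epsilon'.$$

Let $\bar\Delta$ and $\bar G$ be the averages of $\Delta$ and $G$ over $x_-,x_+$, with weights $\lambda,1-\lambda$. Then

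$$(1-p)\bar\Delta+p\bar G\le2\epsilon',\qquad2\epsilon'\le\bar G\le4\epsilon'.$$

It follows that $(1-p)\bar\Delta\le2\epsilon'(1-p)$. Since $p<1$, we get $\bar\Delta\le2\epsilon'$. By convexity, $\bar w$ is an $\epsilon$-solution.

*Rounds.* Each call of Algorithm 1 takes $3TJ$ rounds, and

$$TJ\le T+C_3\ell\Big(\frac T{q_0W_0}+\frac{T\omega}{mq_c}\Big).$$

Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have

$$\frac T{W_0}\le2\min\{T,\kappa^{1/3}T^{2/3}\},\qquad T\omega\le2\min\{\chi T,(\kappa n^2)^{1/3}(\chi T)^{2/3}\}.$$

Substitute $T\le C\ell^2(MD/\epsilon)^2$ and $\chi T\le C\ell^2(HD/\epsilon)^2$. Adding the cost in Lemma 5 and multiplying by the number of tests gives (7).

*Queries in a neighborhood.* For the last assertion, use $\kappa=1$ in the parameters, but take $\mathcal Z=\mathcal X$ and $z^\circ=w^\star$. Then $r=D/\sqrt T<\epsilon/L$, so every query is allowed. The proofs are unchanged. ∎

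**Proof of Corollary 1.** In (7), bound the minimum over $n$ and $\sigma_{\rm pp}^2/\epsilon^2$ by the latter. For (i), use $\phi_a(x)\le a^{1/3}x^{4/3}$. For (ii), use $\phi_a(x)\le x^2$. In each case, choose $\epsilon$ so that every term of (7) is at most $K/4$.

We may take $\epsilon\ge(MD+\sqrt{V_{\rm val}})/\sqrt K$. This gives $\ell=\mathcal O(\log(2mm_{\rm val}K/(q_cq_0\delta)))$. If the resulting $\epsilon$ exceeds $LD$, the claim is trivial. ∎

### A.6 Proof of Theorem 2

**Part (a).** It suffices to prove three bounds separately. In each, all clients are identical.

First, we use Theorem 1 of Bubeck et al. (2019). Fix $N$, a number of parallel queries per round, and a sufficiently large dimension. There is then a random convex $\mathcal O(1)$-Lipschitz function on the unit ball with the following property. For any randomized $N$-round algorithm, with probability at least $1/2$, every queried point has gap at least $1/(4\sqrt N)$. Use a rescaled copy as $f_i$, take $g_i=0$, and count the output as one more query. This gives $K\ge cL^2D^2/\epsilon^2$.

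For the other two bounds, take $\mathcal X=[-D/2,D/2]$. Gaussian noise of variance $\sigma^2/4$ satisfies Assumption 2 with scale $\sigma$.

- Let $f_i(w)=\pm4\epsilon w/D$ and $g_i=0$, with noisy subgradients. The Kullback–Leibler divergence between the two transcripts is at most $CKmB\epsilon^2/(\sigma_{\rm g}^2D^2)$.
- Let $f_i(w)=-Lw$ and $g_i(w)=Lw\mp2\epsilon$, with noisy constraint values. Here $\max\{\Delta(w),G(w)\}=|Lw\mp2\epsilon|$. The divergence is at most $CKm_{\rm val}B_{\rm val}\epsilon^2/\sigma_{\rm val}^2$.

In each pair, the sets of $\epsilon$-solutions are disjoint. By Pinsker's inequality, the divergence must be at least a positive constant. This gives the remaining terms of $K_\star$.

**Part (b).** Let $\mathcal X$ be the centered ball of radius $D/2$. Take $g_i=0$ and $f_i(w)=-L\langle a_i,w\rangle$, where the $a_i$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. Constraint reports then carry no information. Let $\bar a=n^{-1}\sum_ia_i$.

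We have $\mathbb E\|\bar a\|^2=1/n$. The fourth-moment bound for sums of signs gives $\mathbb E\|\bar a\|\ge\mathbb E\|\bar a\|_1/\sqrt d\ge1/\sqrt{3n}$.

Put $X=2\langle\bar a,\bar w\rangle/D$. On success, $X\ge\|\bar a\|-1/(15\sqrt n)$, and in all cases $X\ge-\|\bar a\|$. Applying Cauchy–Schwarz on the failure event gives

$$\mathbb EX\ge\frac1{\sqrt n}\Big(\frac1{\sqrt3}-\frac25-\frac1{15}\Big)\ge\frac1{10\sqrt n}.\tag{15}$$

Now condition on all randomness other than the $a_i$, and list the $mKb$ uploaded bits in order. Each bit is a function of the earlier bits and its sender's $a_i$. The inputs consistent with any prefix therefore form a product set, and each bit changes only its sender's posterior mean. Let $\mu_i$ be the final posterior mean of $a_i$. Orthogonality of martingale increments gives

$$\mathbb E\Big\|\sum_i\mu_i\Big\|^2=\sum_i\mathbb E\|\mu_i\|^2 .$$

Let the final product set be $\prod_iR_i$, and let $\pi_i$ be the prior probability of $R_i$. Treating $\mu_i$ as fixed, Jensen's inequality and $\cosh s\le e^{s^2/2}$ give

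$$e^{d\|\mu_i\|^2}\le\mathbb E\big[e^{d\langle\mu_i,a_i\rangle}\mid a_i\in R_i\big]\le\pi_i^{-1}e^{d\|\mu_i\|^2/2}.$$

Thus $\|\mu_i\|^2\le(2/d)\log(1/\pi_i)$. The expectation of $\sum_i\log(1/\pi_i)$ is the entropy of the transcript, which is at most $mKb\log2$.

The output is a function of the transcript and the fixed randomness. Averaging over that randomness, we obtain

$$(\mathbb EX)^2\le\mathbb E\Big\|\frac1n\sum_i\mu_i\Big\|^2\le\frac{2mKb\log2}{n^2d}.$$

Together with (15), this gives $mKb\ge nd/140$. ∎

## Appendix B: Technical Distinction from Prior Analyses

Islamov et al. (2025) prove an $\Omega(LD/\sqrt{q_cK})$ lower bound for zero-respecting methods, over a class of compressors that includes randomized ones. Our rotations and added noise activate all coordinates, so our method lies outside that class. Upadhyay et al. dispute parts of the upper-bound analysis in that paper. We use none of those arguments.

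Repeated compression (Huang et al., 2022; see Yang et al., 2026, for online convex losses) spends about $1/q$ rounds per vector. Applied at every step, it leaves $1/q$ in the leading term. We use it once per block or epoch, and Lemmas 2–4 handle the errors in between.

Communication-sliding methods (Lan et al., 2020; see also Scaman et al., 2018) need only $\mathcal O(1/\epsilon)$ exchanges for nonsmooth problems. They require order $\epsilon^{-2}$ subgradients at every client, however, which takes order $(n/m)\epsilon^{-2}$ rounds in our model.

To our knowledge, no earlier dimension-free guarantee under partial participation has a leading term free of $q_c$, $q_0$ and $n/m$.

## Appendix C: Related Works

**Stochastic constraints.** The exponent $1/2$ is known in centralized optimization, through primal-dual methods (Yu et al., 2017; Boob et al., 2023) and level-set methods (Lin et al., 2020). We do not claim that exponent itself as new. Luo et al. (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ for centralized switching with variance reduction. Searching over a single multiplier, as in Algorithm 2, is a classical device; see Xu (2022).

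**Compression.** Error feedback is due to Seide et al. (2014). Compressing the difference from a shared downlink reference appears in Gruntkowska et al. (2023). Random rotations are used by Suresh et al. (2017) and Vargaftik et al. (2021). Case 1 of Lemma 1 is standard channel simulation by rejection sampling (Harsha et al., 2010). Hegazy et al. (2024) construct quantizers with exactly Gaussian error and propose using that error for randomized smoothing. Theorem 2(b) follows the information-theoretic approach to distributed mean estimation (Zhang et al., 2013).

**Smoothing and averaging.** Inequality (11) is the anytime averaging argument of Nesterov and Shikhman (2015) and Cutkosky (2019). The smoothed potential behind (12) follows Abernethy et al. (2014), and smoothing the loss follows Duchi et al. (2012). Dual averaging with noisy prefix sums also appears in private learning (Kairouz et al., 2021).

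The new steps are the whitening of delayed compression errors in Lemma 4 and the dimension-free bound on their effect in Lemmas 2 and 3.

## References

- Abernethy, Lee, Sinha, Tewari (2014). Online linear optimization via smoothing. COLT.
- Bobkov, Götze, Houdré (2001). On Gaussian and Bernoulli covariance representations. Bernoulli.
- Boob, Deng, Lan (2023). Stochastic first-order methods for convex and nonconvex functional constrained optimization. Math. Program.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
- Cutkosky (2019). Anytime online-to-batch, optimism and acceleration. ICML.
- Duchi, Bartlett, Wainwright (2012). Randomized smoothing for stochastic optimization. SIAM J. Optim.
- Gruntkowska, Tyurin, Richtárik (2023). EF21-P and friends. arXiv:2209.15218.
- Harsha, Jain, McAllester, Radhakrishnan (2010). The communication complexity of correlation. IEEE Trans. Inf. Theory.
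- Hegazy, Leluc, Li, Dieuleveut (2024). Compression with exact error distribution for federated learning. arXiv:2310.20682.
- Huang, Chen, Yin, Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Islamov, As, Fatkhullin (2025). Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053.
- Juditsky, Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu (2021). Practical and private (deep) learning without sampling or shuffling. ICML.
- Lan, Lee, Zhou (2020). Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program.
- Lin, Nadarajah, Soheili, Yang (2020). A data efficient and feasible level set method for stochastic convex optimization with expectation constraints. arXiv:1908.03077.
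- Luo, Upadhyay, Sahin, Moon, Makur, Hashemi (2026). Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
- Nesterov, Shikhman (2015). Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl.
- Scaman, Bach, Bubeck, Massoulié, Lee (2018). Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS.
- Seide, Fu, Droppo, Li, Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
- Suresh, Yu, Kumar, McMahan (2017). Distributed mean estimation with limited communication. ICML.
- Upadhyay, Moon, Luo, Hashemi (2026). Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897.
- Vargaftik, Ben Basat, Portnoy, Mendelson, Ben-Itzhak, Mitzenmacher (2021). DRIVE: One-bit distributed mean estimation. NeurIPS.
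- Xu (2022). First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim.
- Yang, Li, Zhang (2026). Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.
- Yu, Neely, Wei (2017). Online convex optimization with stochastic constraints. NeurIPS.
- Zhang, Duchi, Jordan, Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS.
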